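\documentclass[12pt]{article}
\usepackage{amsmath}

\def\eop{\hfill\fbox{}\medskip}
\newtheorem{Theorem}{Theorem}
\newtheorem{Property}{Property}
\date{}

\begin{document}
\begin{center}
\LARGE
A short construction of well-balanced schedules for a single machine
with compressible jobs
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jobs with release times and due dates are to be sequenced on one machine so that
the maximum lateness is minimum, and a budget $U$ may be spent on shortening them.
The main theorem of Vakhania, Werner and Reynoso asserts that an $O(n^2\log n)$
procedure finds a well-balanced schedule which is optimal for its own processing
times, and which solves the budgeted problem whenever its cost is at most $U$.
For their procedure, the last assertion fails on two jobs. We prove all the
guarantees of the theorem for a simpler procedure that takes $O(n\log n)$ time.
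It consists of one run of the earliest due date rule and two linear passes, and
its analysis needs no decomposition or regularization of kernels. If the budget is
insufficient, the same passes give a feasible well-balanced schedule. The further
claim that this feasible schedule is optimal for its own processing times cannot
be met in polynomial time unless $\mathrm{P}=\mathrm{NP}$; we prove an additive
bound instead.
\end{abstract}

\section{Introduction}

Minimizing the maximum lateness on one machine is hard because a long job may
still be running when a more urgent one arrives. If jobs can be shortened, such
conflicts can be removed at a price. We study the following model of this
situation, taken from Vakhania, Werner and Reynoso \cite{VWR}.

Each of the jobs $1,\dots,n$ has an integer {\em release time} $r_j$, an integer
{\em due date} $d_j$, an integer {\em initial processing time} $a_j\ge1$ and a
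{\em unit compression cost} $c_j\ge0$. A {\em schedule} $S$ consists of an order of
the jobs and of processing times $p_j(S)=a_j-x_j(S)\in[m,a_j]$. The lower limit $m$
is left open in \cite{VWR}. We treat both $m=0$, where a job may be compressed
completely, and $m=1$, where at least one time unit must remain. The jobs run
without preemption, each as early as the order and its release time permit. We
write $s_j(S)$ and $f_j(S)$ for the starting and completion times of job $j$, and
$$L(S)=\max_j\,(f_j(S)-d_j).$$
The schedule is {\em feasible} if
\begin{equation}\label{budget}
\sum_j c_jx_j(S)\le U .
\end{equation}
Problem $1|r_j,compressible(U)|L_{\max}$ asks for a feasible schedule with minimum
$L(S)$. Fixing the processing times gives an instance of problem $1|r_j|L_{\max}$,
which is strongly NP-hard \cite{GJ}.

The main result of \cite{VWR}, Theorem 4 there, concerns Stage 1 of Algorithm 3 of
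that paper. It states that this stage finds, in $O(n^2\log n)$ time, a schedule
that
\begin{itemize}
\item[(A)] is well-balanced;
\item[(B)] has a kernel with no delaying emerging job;
\item[(C)] is optimal for $1|r_j|L_{\max}$ with its own processing times;
\item[(D)] is optimal for $1|r_j,compressible(U)|L_{\max}$ if it satisfies
(\ref{budget}).
\end{itemize}
The terms in (A) and (B) are defined in Section 3. Theorem 5 of \cite{VWR} adds
that an infeasible output can be turned into a feasible schedule that retains (A)
and (C).

Neither theorem is correct for the algorithm it describes: (D) fails in the first
and (C) in the second. So the algorithm has to be changed along with the proof. Our
Theorem \ref{main} obtains all of (A)--(D) in $O(n\log n)$ time. In \cite{VWR},
jobs are repeatedly compressed and dis-compressed, and each round may create new
kernels that must be decomposed and counted. We compress only once, generously, and
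then give back time without raising the lateness. Giving back time cannot lower the
optimum, so optimality has to be proved only once. Our Theorem \ref{second} replaces
Theorem 5 of \cite{VWR}. It omits (C), which no polynomial-time algorithm can
guarantee there unless $\mathrm{P}=\mathrm{NP}$.

Section 2 reviews earlier work and the origin of our tools. Section 3 contains the
definitions and the counterexample. Section 4 gives the algorithms and the proofs,
and Section 5 concludes the paper.

\section{Literature Review}

Scheduling with controllable processing times goes back to Vickson \cite{vic} and
is surveyed by Shabtay and Steiner \cite{sha}. Zdrza{\l}ka \cite{zdr} gave an
approximation algorithm for one machine with release and delivery times, where the
compression cost is added to the objective. Schuurman and Woeginger \cite{SW} gave
an approximation scheme for that problem. Shioura et al.\ \cite{shi} minimize the
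compression cost under release times and deadlines by submodular optimization. The
closest work to ours is \cite{VWR}, and we know of no other treatment of the
guarantees (A)--(D).

Our tools are classical. The earliest due date (ED) rule is due to Jackson
\cite{J} and, with release times, to Schrage \cite{Sc}. Horn \cite{horn} showed
that its preemptive version is optimal, which also settles unit jobs with integer
release times. Our Algorithm 1 is that version, except that an interrupted job is
never resumed. The lower bound of Property \ref{lb} and the argument with a critical
sequence of jobs are standard; see Carlier \cite{car} and Chapter 3 of Lenstra and
Shmoys \cite{LS}. Our backward pass computes latest completion times as in the
critical path method. Lengthening compressed jobs greedily is a familiar device
in this area, see e.g.\ Shakhlevich and Strusevich \cite{SS}. Stage 2 uses
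Megiddo's parametric search \cite{meg}. Our contribution is to show that these
tools suffice. The NP-hardness of $1|r_j|L_{\max}$ is the only result that we use
without proof, and only for Property \ref{hard}.

\section{Preliminaries and basic properties}

We follow the terminology of \cite{VWR}; see also \cite[Section 2]{over}. For a set
$K$ of jobs, let $r(K)=\min_{j\in K}r_j$. A schedule splits into {\em blocks}, a new
one being opened by each job that starts at its release time. An {\em overflow job}
is the last job of a maximal run of consecutive jobs with lateness $L(S)$. The
{\em kernel} of an overflow job $o$ is the longest sequence $K$ of consecutive jobs
of one block that ends with $o$ and has all due dates at most $d_o$. The job $e$
immediately before $K$ is its {\em delaying emerging job} if $d_e>d_o$ and $K$
starts later than $r(K)$.

Job $j$ is {\em compressed} in $S$ if $x_j(S)>0$. The schedule $S$ is
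{\em well-balanced} if lengthening any compressed job $j$ by $\tau$, where
$0\le\tau\le x_j(S)$, and keeping the order raises $L(S)$ by exactly $\tau$.

This is the tightness property as stated in Sections 1 and 5 of \cite{VWR}, for one
job at a time. Section 4.2 of \cite{VWR} words it for the delaying emerging jobs of
all kernels together. We do not use that wording, since under (B) some kernel has
no such job. Nor can the property be required for all compressed jobs together.
Indeed, for two jobs with $r_j=d_j=0$, $a_j=2$ and a large budget, (D) forces both
to be compressed, and lengthening both by $\tau$ adds $2\tau$ to the lateness.

\begin{Property}\label{lb}
For every schedule $S$ and every nonempty set $K$ of jobs,
$$L(S)\ge r(K)+\sum_{j\in K}p_j(S)-\max_{j\in K}d_j .$$
\end{Property}
Proof. The last job of $K$ in $S$ cannot be completed before time
$r(K)+\sum_{j\in K}p_j(S)$.\eop

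\subsection{Limits of the original statements}

Consider two jobs with $c_1=c_2=1$ and
$$(r_1,a_1,d_1)=(0,4,10),\qquad (r_2,a_2,d_2)=(1,2,3).$$
The ED rule runs job 1 in $[0,4]$ and job 2 in $[4,6]$, with maximum lateness 3.
The only kernel is $\{2\}$, and job 1 delays it by 3 units. Stage 1 of \cite{VWR}
compresses job 1 by this delay and stops, as no new kernel arises. Its output has
lateness 0 and cost 3.

For $U=3$ this output is feasible but not optimal. Compressing job 2 by one unit
and running it first gives lateness $-1$ at cost 1. Thus (D) fails.

For $U=0$, Stage 2 of \cite{VWR} returns the three units to job 1 and outputs the
schedule with lateness 3. With the same processing times, the order $(2,1)$ has
lateness 0. Thus (C) fails for Stage 2. This second failure is inherent in the
claim.

\begin{Property}\label{hard}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always returns a
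feasible schedule satisfying {\rm (C)}.
\end{Property}
Proof. If $U=0$ and all $c_j=1$, a feasible schedule has $p_j=a_j$ for all $j$. The
algorithm would therefore solve $1|r_j|L_{\max}$.\eop

\section{The algorithms}

\subsection{The initial schedule}

We start from integer {\em trial lengths} $b_j\in[m,a_j]$. Guarantees (A)--(C) will
hold for every choice of them, and (D) for the choice $b_j=m$.

\medskip
\noindent{\bf Algorithm 1.}

\smallskip
\noindent{\bf Step 0.} Set $t:=\min_j r_j$.

\smallskip
\noindent{\bf Step 1.} IF no unscheduled job is released by time $t$, THEN advance
$t$ to the earliest release time of an unscheduled job.

Start at time $t$ a released unscheduled job $j$ with the smallest due date. End it
at time $t+b_j$, or at the first release time of an unscheduled job $i$ with
$d_i<d_j$ if that comes earlier. In the latter case $j$ is {\em cut}, and its
remainder is discarded.

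Set $t$ to the completion time of $j$. REPEAT Step 1 while jobs remain.

\medskip
Let $T$ be the resulting schedule, and put $q_j=p_j(T)$ and $\lambda=L(T)$. A cut
job runs for at least one time unit, because the job that cuts it was not yet
released at the integer time $t$. Hence $m\le q_j\le b_j$. From now on the jobs are
numbered in the order in which $T$ processes them.

\begin{Property}\label{release}
Let $u\le i$. If $u=1$, or $T$ has idle time between jobs $u-1$ and $u$, or
$d_i<d_{u-1}$, then $r_i\ge s_u(T)$.
\end{Property}
Proof. In the first two cases, $s_u(T)$ is the earliest release time of the jobs
$u,\dots,n$. Otherwise $s_u(T)=f_{u-1}(T)$, and Step 1 ends job $u-1$ no later than
$r_i$.\eop

\subsection{Dis-compressing the jobs}

We now keep the order of $T$ and lengthen the jobs while the lateness stays at most
$\lambda+\xi$. Here $\xi\ge0$ is an integer; the main theorem needs only $\xi=0$.
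Let
\begin{equation}\label{D}
D_j=\min_{k\ge j}\Bigl(d_k+\lambda-\sum_{i=j+1}^{k}q_i\Bigr).
\end{equation}
For $k\ge j$ we have $f_j(T)+\sum_{i=j+1}^k q_i\le f_k(T)\le d_k+\lambda$.
Therefore $f_j(T)\le D_j$.

\medskip
\noindent{\bf Algorithm 2.}

\smallskip
\noindent{\bf Step 0.} Compute the values (\ref{D}) backwards by
$$D_n=d_n+\lambda,\qquad D_j=\min\{d_j+\lambda,\ D_{j+1}-q_{j+1}\}.$$

\noindent{\bf Step 1.} With $f_0=-\infty$, compute for $j=1,\dots,n$
\begin{equation}\label{forward}
s_j=\max\{r_j,\ f_{j-1}\},\qquad f_j=\min\{s_j+a_j,\ D_j+\xi\}.
\end{equation}
RETURN the schedule $S_\xi$ that runs each job $j$ in $[s_j,f_j]$.

\begin{Property}\label{restore}
{\rm (i)} We have $q_j\le p_j(S_\xi)\le a_j$ for all $j$, and
$L(S_\xi)\le\lambda+\xi$.

{\rm (ii)} If $f_j=D_j+\xi$ for some $j$, then $L(S_\xi)=\lambda+\xi$.

{\rm (iii)} The schedule $S_\xi$ is well-balanced.
\end{Property}
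Proof. We have $r_j+q_j\le f_j(T)\le D_j$ and, for $j>1$,
$$f_{j-1}+q_j\le D_{j-1}+\xi+q_j\le D_j+\xi .$$
So $s_j+q_j\le D_j+\xi$, and (\ref{forward}) gives $q_j\le f_j-s_j\le a_j$. Also
$f_j\le D_j+\xi\le d_j+\lambda+\xi$. This proves (i).

Suppose that $f_j=D_j+\xi$, and let $k$ attain the minimum in (\ref{D}). If job $j$
is lengthened by $\tau\ge0$, then job $k$ is completed no earlier than
$$D_j+\xi+\tau+\sum_{i=j+1}^k q_i=d_k+\lambda+\xi+\tau .$$
No job is delayed by more than $\tau$, so by (i) the maximum lateness is then
exactly $\lambda+\xi+\tau$. The case $\tau=0$ is (ii). By (\ref{forward}), every
compressed job has $f_j=D_j+\xi$, and (iii) follows.\eop

\subsection{The two-stage algorithm}

\subsubsection{Stage 1}

Stage 1 runs Algorithm 1, then Algorithm 2 with $\xi=0$, and returns $S_0$.

\begin{Theorem}\label{main}
Stage 1 takes $O(n\log n)$ time. Its output $S_0$ has lateness $\lambda$ and
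satisfies {\rm (A)}, {\rm (B)} and {\rm (C)}. Moreover, $L(S_0)\le L(S)$ for every
schedule $S$ with $p_j(S)\ge b_j$ for all $j$. In particular, if all $b_j=m$, then
$S_0$ also satisfies {\rm (D)}.
\end{Theorem}
Proof. Algorithm 1 scans the sorted release times once and keeps the released jobs
in a heap ordered by due date. Algorithm 2 takes linear time. This gives the time
bound, and (A) is Property \ref{restore}(iii).

Take a job $o$ with lateness $\lambda$ in $T$. Let $u\le o$ be the smallest index
such that the jobs of $K=\{u,\dots,o\}$ run in $T$ without idle time and have due
dates at most $d_o$. By the minimality of $u$, Property \ref{release} applies to
every $i\in K$. Hence $r(K)=r_u=s_u(T)$, and
\begin{equation}\label{cert}
\lambda=r(K)+\sum_{j\in K}q_j-d_o .
\end{equation}
Property \ref{lb} now shows that
\begin{equation}\label{bound}
L(S)\ge\lambda\quad\mbox{whenever } p_j(S)\ge q_j \mbox{ for all } j .
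\end{equation}
By Property \ref{restore}(i), $L(S_0)\le\lambda$ and $p_j(S_0)\ge q_j$ for all $j$.
So (\ref{bound}) gives $L(S_0)=\lambda$ and (C). Since $b_j\ge q_j$, it also gives
the comparison with $S$. If all $b_j=m$, that comparison covers every schedule,
which proves (D).

It remains to exhibit the kernel in (B). By (\ref{cert}),
$$s_u(S_0)+\sum_{j\in K}q_j\le f_o(S_0)\le d_o+\lambda=r_u+\sum_{j\in K}q_j .$$
As $s_u(S_0)\ge r_u$, equality holds throughout. Thus, in $S_0$, job $u$ opens a
block and job $o$ has lateness $\lambda$. Let $o'\ge o$ be the overflow job that ends
the run of jobs with lateness $\lambda$ containing $o$. Completion times, and hence
due dates, do not decrease along this run. So the jobs $u,\dots,o'$ have due dates
at most $d_{o'}$. The kernel $K'$ of $o'$ lies in one block, so it begins with a job
$v\ge u$. If $v$ has a predecessor with due date greater than $d_{o'}$, then $v=u$,
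and Property \ref{release} gives $r(K')\ge s_u(T)=s_u(S_0)$. Therefore $K'$ has no
delaying emerging job.\eop

With $b_j=m$, no job is cut, and $\lambda$ is the optimum for an unlimited budget.
Any procedure that satisfies (D) and, like Stage 1 of \cite{VWR}, does not read $U$
must reach this same value, as one sees by taking $U$ large. The cost of $S_0$ is a
sufficient budget for reaching it, though not necessarily the least one.

The choice $b_j=a_j$ is closer to the policy of \cite{VWR}. Then only cut jobs can
be compressed in $S_0$, that is, only jobs that would have delayed a more urgent one
in Algorithm 1. The schedule satisfies (A)--(C), and its lateness is at most the
optimum of the uncompressed instance.

\subsubsection{Stage 2}

Let $C(\xi)$ be the compression cost of $S_\xi$. Stage 2 finds the least integer
$\xi^*\ge0$ with $C(\xi^*)\le U$ and returns $S_{\xi^*}$. This number takes the
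place of the shift $\xi$ that is prescribed by a formula in \cite{VWR}.

\begin{Theorem}\label{second}
The number $\xi^*$ exists and can be found with $O(n^2)$ arithmetic operations. The
schedule $S_{\xi^*}$ is feasible and well-balanced, and
$$L(S_{\xi^*})=L(S_0)+\xi^* .$$
Its lateness exceeds the optimum of $1|r_j|L_{\max}$ with its own processing times
by at most $\xi^*$. If all $b_j=m$, it also exceeds the optimum of
$1|r_j,compressible(U)|L_{\max}$ by at most $\xi^*$.
\end{Theorem}
Proof. Regard the values in (\ref{forward}) as functions of $\xi$. By induction on
$j$, the functions $s_j(\xi)$ and $f_j(\xi)$ are non-decreasing, while
$s_j(\xi)-\xi$ and $f_j(\xi)-\xi$ are non-increasing. Hence
$$x_j(S_\xi)=\max\{0,\ s_j(\xi)+a_j-D_j-\xi\}$$
is non-increasing, and so is $C$. For $A=\sum_j a_j$ we have
$$s_j(\xi)+a_j\le\max_{i\le j}r_i+A\le f_j(T)+A\le D_j+A .$$
Thus $C(A)=0$, and $\xi^*$ exists and lies in $[0,A]$.

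To find it, we evaluate (\ref{forward}) symbolically. We maintain an interval $I$ of
integers containing $\xi^*$, initially $[0,A]$, on which each value computed so far
has the form $\alpha$ or $\alpha+\xi$ with a known integer $\alpha$. The next maximum
or minimum compares two such expressions. Either its outcome is the same throughout
$I$, or the expressions cross at an integer $t\in I$. In the latter case we compute
$C(t)$ in $O(n)$ time, learn whether $\xi^*\le t$, and keep the corresponding part
of $I$. After $2n$ comparisons, $C$ is a known affine function on $I$, and $\xi^*$ is
the least integer of $I$ satisfying one linear inequality.

The schedule $S_{\xi^*}$ is feasible by definition and well-balanced by Property
\ref{restore}(iii). The formula for its lateness is clear if $\xi^*=0$. Otherwise
$C(\xi^*-1)>U\ge0$, so some job $j$ is compressed in $S_{\xi^*-1}$. By integrality,
$$s_j(\xi^*)+a_j\ge s_j(\xi^*-1)+a_j\ge D_j+\xi^* .$$
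Hence $f_j(\xi^*)=D_j+\xi^*$, and Property \ref{restore}(ii) gives
$L(S_{\xi^*})=\lambda+\xi^*$. Finally, each of the two optima in the statement is at
least $\lambda$ by (\ref{bound}).\eop

\section{Conclusion}

The guarantees (A)--(D) can be obtained from one ED run, one backward pass and one
forward pass. A single set of jobs, found in the first run, certifies optimality,
and it remains a certificate when the jobs are lengthened. For an insufficient
budget, shifting the bound in the forward pass restores feasibility and keeps the
schedule well-balanced. By Property \ref{hard}, exact optimality must then be given
up unless $\mathrm{P}=\mathrm{NP}$. Our Stage 1 makes no use of the costs $c_j$, and
it would be of interest to know for which classes of instances a cheapest schedule
satisfying (A)--(D) can be found efficiently.

\end{document}
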